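# On Equilibria and Stochastic Search for Spectral Normalization with One Power Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral normalization and spectral norm regularization are implemented with one warm-started power iteration per gradient step. The usual justification assumes a simple top singular value, but these methods can force the top singular values to coalesce. We prove that the unmodified iteration converges without any spectral gap, for smooth multilayer nonconvex losses with nondegenerate gradient noise and bounded iterates. We view it as a stochastic primal-dual method. It may have no stable equilibrium, yet sampling noise keeps it away from the unstable ones, and a time average of its rank-one dual variables certifies stationarity. With step size $\eta$, every normalized layer has norm at most $1+\tilde O(\sqrt\eta)$ after a short burn-in, and the average KKT residual over $T$ steps is $\tilde O(T^{-1/3})$. A $2\times2$ problem shows that both bounds are tight up to logarithms for constant step sizes, whereas exact singular vectors give $O(T^{-1/2})$. For diagonal layers, the norm estimate can be wrong by a constant factor however small $\eta$ is.

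## 1 Introduction

Controlling the Lipschitz constant of a neural network leads to problems of the form

$$\min_{\theta\in\mathbb R^d} f(\theta):=h\big(\theta,\sigma(W^1),\dots,\sigma(W^J)\big),\qquad h(\theta,s)=\mathbb E\,h(\theta,s;\zeta).\tag{1}$$

Here $\theta=(\theta^0,W^1,\dots,W^J)$ collects $J$ weight matrices and the remaining parameters $\theta^0$, $\sigma$ is the spectral norm, and $\zeta$ is a minibatch. Given a loss $\ell$, *spectral normalization* (Miyato et al., 2018) takes $h=\ell(\theta^0,W^1/s_1,\dots,W^J/s_J)$. *Spectral norm regularization* (Yoshida and Miyato, 2017) takes $h=\ell(\theta)+\frac\beta2\sum_js_j^2$.

Computing $\sigma(W^j)$ at every step is expensive. Both methods therefore store one unit vector per layer and apply a single power iteration to it before each gradient step. Miyato et al. (2018, Appendix A) motivate this by assuming that the top singular value is simple and that the weights move slowly, and they report that one iteration suffices in experiments. Later work adopted the same device (Farnia et al., 2019).

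However, the assumption can fail at the very points that training seeks. At a stationary point where the loss gradient of a layer has rank at least two, the top singular value of that layer is multiple. Slow movement does not suffice either: Tsuzuku et al. (2018, Appendix C.4.3) observed that the stored vector can get stuck, and they perturb it at every step. To our knowledge, no convergence guarantee is known for the unmodified iteration.

We approach this question through the work of Chen et al. (2018) on the generalized eigenvalue problem. They replace an inner solver by a single stochastic primal-dual loop. Their analysis rests on the fact that every equilibrium of the Lagrangian is either optimal or unstable, and that sampling noise drives the iterates away from the unstable ones. In our problem the matrix is itself being trained, and the optimum need not be an equilibrium. We show that instability alone is enough, by establishing two properties:

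- *The stored vector cannot linger near an unstable equilibrium of its eigenvalue problem, even though noise enters only through the weights and the weights react to the vector.*
- *The stored vectors need not converge, because a time average of their outer products is an approximate dual certificate for (1).*

The first property gives a relative error $\tilde O(\sqrt\eta)$ in every norm estimate (Theorem 4). The second gives the rate $\tilde O(T^{-1/3})$ (Theorem 6). With decreasing step sizes, all limit points are Clarke stationary (Corollary 7). Theorem 8 gives matching lower bounds.

Our work is related to analyses of the noisy power method (Hardt and Price, 2014), which need a spectral gap. Gap-free bounds for the power and Lanczos methods (Kuczyński and Woźniakowski, 1992) concern a fixed matrix and an independent random start. Guarantees for two-timescale descent-ascent (Lin et al., 2020) need a concave inner problem. Guarantees for stochastic subgradient methods (Davis and Drusvyatskiy, 2019; Davis et al., 2020) need exact or asymptotically exact subgradients, which is the point at issue here.

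**Notations.** Superscripts index the blocks of a vector in $\mathbb R^d$, and subscripts index time. We write $[Z]_j$ for the vector with block $j$ equal to $Z$ and all other blocks zero. The Euclidean and Frobenius norms are both written $\|\cdot\|$, and $\|\cdot\|_*$ is the nuclear norm. The symbol $\tilde O$ hides logarithms.

## 2 Equilibria of the Coupled Iteration

Since $\sigma(W)=\max u^\top Wv$ over unit vectors, we regard $(u,v)$ as dual variables. The algorithm performs the following updates, the first one separately in every layer:

$$\text{Dual:}\quad v_t=\frac{W_t^\top u_t}{\|W_t^\top u_t\|},\qquad \hat\sigma_t=\|W_tv_t\|,\qquad u_{t+1}=\frac{W_tv_t}{\hat\sigma_t},\qquad Z_t=u_{t+1}v_t^\top;\tag{2}$$

$$\text{Primal:}\quad\theta_{t+1}=\theta_t-\eta_tG(\theta_t,u_t;\zeta_t),\qquad G=\nabla_\theta h(\theta_t,\hat\sigma_t;\zeta_t)+\sum_j\partial_{s_j}h(\theta_t,\hat\sigma_t;\zeta_t)\,[Z_t^j]_j.\tag{3}$$

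Update (3) is backpropagation through $\hat\sigma=u^\top Wv$ with $u$ and $v$ held fixed. Any convention may be used if a denominator vanishes.

To measure stationarity, let $P=\nabla_\theta h$ and $\lambda_j=\partial_{s_j}h$, both evaluated at $\theta$ and the *true* spectral norms. The $\lambda_j$ act as Lagrange multipliers, and under normalization they can have either sign. Define

$$\mathsf{kkt}(\theta)=\min_{\|Z^j\|_*\le1}\Big\{\Big\|P+\sum_j\lambda_j[Z^j]_j\Big\|^2+\sum_j|\lambda_j|\big(\sigma(W^j)-\langle Z^j,W^j\rangle\big)\Big\}.$$

To measure the quality of a stored vector, put $M=WW^\top$ and define the *deficits*

$$\gamma^j=\log\frac{\sigma(W^j)^2}{\|M^ju^j\|}\ge0,\qquad\Gamma=\max_j\gamma^j.$$

We have $\hat\sigma=\|Mu\|/\|W^\top u\|$ and $\|W^\top u\|^2\le\|Mu\|\le\sigma(W)\|W^\top u\|$. Hence

$$e^{-\gamma/2}\sigma(W)\le\hat\sigma\le\sigma(W),\qquad\|W^\top u\|\ge e^{-\gamma}\sigma(W).\tag{4}$$

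For fixed $W$, the equilibria of the Lagrangian $-u^\top Mu+y(u^\top u-1)$ are the eigenpairs of $M$. Its Hessian in $u$ has a negative eigenvalue exactly when $\gamma>0$. We adapt the classification of Chen et al. (2018) accordingly.

**Definition 1.** A pair $(\theta,u)$ is called:

1. an **equilibrium**, if every $u^j$ is an eigenvector of $M^j$ with positive eigenvalue and $\mathbb E\,G(\theta,u;\zeta)=0$;
2. an **unstable** equilibrium, if in addition $\Gamma>0$;
3. a **stable** equilibrium, if instead $\Gamma=0$.

**Proposition 1.** *Let $h$ be continuously differentiable and all $W^j\ne0$. Then $\mathsf{kkt}(\theta)=0$ if and only if $\theta$ is Clarke stationary for $f$. Every stable equilibrium is Clarke stationary. If $\theta$ is Clarke stationary and some $P^j$ has rank at least two, then the top singular value of $W^j$ is multiple and no $(\theta,u)$ is a stable equilibrium.*

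Appendix A contains the proof. The last case occurs in very simple problems.

**Example 1.** Let $\theta=W\in\mathbb R^{2\times2}$, $\beta=1/20$, and

$$h(W,s;\zeta)=\tfrac12\|W-I\|^2+\tfrac\beta2s^2+\langle\zeta,W\rangle,$$

with $\zeta$ uniform in the ball of radius $1/20$. The objective is strongly convex, with minimizer $W^*=\frac2{2+\beta}I$. At an equilibrium, $W=I-\beta\hat\sigma uv^\top$ and $Wv=\hat\sigma u$. This forces $v=u$ and $W=I-\frac\beta{1+\beta}uu^\top$, so $u$ is the *bottom* singular vector. The equilibria thus form one orbit of the orthogonal group, and all of them are unstable.

## 3 Stochastic Search with One Power Iteration

We work in the region $\mathcal R=\{(\theta,u):\theta\in\Theta,\ \Gamma\le2\}$, where $\Theta$ is a compact set. Let $\tau$ be the first time at which $\theta_t\notin\Theta$. The samples $\zeta_t$ are i.i.d., and $\mathcal F_t$ denotes the history before $\zeta_t$ is drawn.

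**Assumption 1.**

- **(a)** On $\Theta$ we have $0<\underline\sigma\le\sigma(W^j)\le\overline\sigma$. Initially, $\theta_0\in\Theta$ and $\Gamma_0\le1$.
- **(b)** On $\{\theta:\operatorname{dist}(\theta,\operatorname{conv}\Theta)\le1\}\times[\underline\sigma/3,\overline\sigma+1]^J$ we have $|h|\le K$. On this set, every $\nabla h(\cdot\,;\zeta)$ is bounded by $K$ and $K$-Lipschitz, and its mean is $\nabla h$.
- **(c)** For some $\rho\in(0,1]$, one of the following holds.
  - **(c1)** On $\mathcal R$, $\operatorname{Var}\langle N,G^j\rangle\ge\rho^2$ for every $j\ge1$ and every $N$ of rank at most two with $\|N\|=1$ and $\langle N,W^j\rangle=0$. In this case set $\kappa=\rho$.
  - **(c2)** $G$ contains an independent additive term that is uniform in the ball of radius $\rho\sqrt d$. In this case set $\kappa=1$.

Constants written $c,C,c_0,C_0,C_1$ are positive and depend only on $K,J,\underline\sigma,\overline\sigma$.

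The condition on $\Gamma_0$ asks only for a constant-factor initial estimate. Logarithmically many power iterations from a random vector, run once before training, provide it with high probability.

Condition (c1) concerns ordinary minibatch noise and requires no density. For regularization, it holds if the sampled loss gradient of each layer has covariance at least $\rho^2I$. For normalization, let $\nabla_j\ell$ be the sampled gradient with respect to the normalized layer. Then

$$\langle N,G^j\rangle=\hat\sigma^{-1}\big\langle\nabla_j\ell,\ N-\langle N,Z^j\rangle W^j/\hat\sigma\big\rangle.$$

The last matrix has norm at least one because $N\perp W^j$, so covariance at least $\overline\sigma^2\rho^2I$ suffices. Under (c2), the noise level enters our bounds only through a logarithm.

We repeatedly use the inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$. Together with (4) and (b), it shows that any two points of $\mathcal R$ satisfy

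$$\|G(\theta,u;\zeta)\|\le C,\qquad\|G(\theta,u;\zeta)-G(\theta',u';\zeta)\|\le C\big(\|\theta-\theta'\|+\max_j\|u^j-u'^j\|\big).\tag{5}$$

### 3.1 Accuracy of the Norm Estimates

Fix a horizon $T$, a number $\delta\in(0,1]$, and deterministic step sizes $\eta_t\in[\eta/2,\eta]$ with $\eta\le1/2$. For a sufficiently large constant $C_1$, put

$$\Lambda=\log\frac{JT}{\delta\rho\eta^2},\qquad g=\frac{C_1}\kappa\sqrt{\eta\Lambda^3}.$$

Throughout this subsection, Assumption 1 holds and $g\le1/3$. In particular, $\eta\le C_1^{-2}$. Two effects govern the deficit:

- **Slow growth:** a power iteration never increases it, and a gradient step increases it by $O(\eta)$.
- **Escape:** the largest deficit cannot stay nearly constant at a level above $g$.

**Lemma 2.** *If $(\theta_t,u_t)\in\mathcal R$, then $\gamma^j_{t+1}\le\gamma^j_t+C_0\eta$ for every $j$.*

**Lemma 3.** *Fix a layer $j$ and a level $\gamma\in[g,1]$. Let $L=\lceil\Lambda/\gamma\rceil$ and $t+L\le T$. Let $E$ be the event that, for all $t\le s\le t+L$,*

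$$(\theta_s,u_s)\in\mathcal R,\qquad\gamma_s^j\ge\gamma-1/L,\qquad\Gamma_s\le\gamma+1/L.$$

*Then $\mathbb P(E\mid\mathcal F_t)\le1-c_0\kappa^2$, where $c_0$ does not depend on $C_1$.*

Both lemmas are proved in Appendix B. We outline the second argument here.

*Proof sketch.* Drop the normalization in (2), and scale $M$ so that its top eigenvalue at time $t$ is one. On $E$, the unnormalized vector shrinks to size $e^{-\Lambda}$. Its component along a top eigenvector is not contracted, so the perturbations of that component must cancel almost exactly.

Now compare two runs that differ only in $\zeta_t$. Over $L$ steps, the feedback from $u$ to $W$ is too weak to undo this difference. If both runs lie in $E$, one fixed rank-two functional of their first stochastic gradients must therefore nearly agree. Condition (c) limits the probability of this. ∎

Applying Lemma 3 on consecutive windows gives our first main result.

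**Theorem 4.** *With probability at least $1-\delta$, the following holds for all $t\le T$ with $t<\tau$. We have $\Gamma_t\le\max\{\frac32\Gamma_0,3g\}$. If moreover $t\ge g/\eta$, then $\Gamma_t\le3g$ and*

$$1\le\sigma\big(W_t^j/\hat\sigma_t^j\big)\le1+2g\qquad\text{for every }j.$$

The proof, in Appendix B.3, uses the update only through (5) and (c). The theorem therefore also covers simultaneous descent-ascent training of a generator and a normalized discriminator.

### 3.2 Convergence Analysis without a Spectral Gap

Under normalization, a negative multiplier gives $f$ a concave kink, so $f$ need not be weakly convex. The next lemma handles multipliers of both signs. Put $\varepsilon_t=\max_j\big(\sigma(W_t^j)-\hat\sigma_t^j\big)$.

**Lemma 5.** *Suppose (a) and (b) hold and $\eta_t=\eta\le c$. Let $\nu\le T$ be a stopping time such that $(\theta_t,u_t)\in\mathcal R$ for $t<\nu$. Then*

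$$\mathbb E\sum_{t<\nu}\mathsf{kkt}(\theta_t)\le C\Big(\frac1\eta+\eta T+\mathbb E\sum_{t<\nu}\varepsilon_t\Big).$$

*If (2) is replaced by exact top singular vectors, the same bound holds with $\varepsilon_t=0$.*

**Theorem 6.** *Suppose Assumption 1 holds. Take $\eta_t=\eta\le1/2$ and $\delta=1/T$, and suppose $g\le1/3$. Then*

$$\frac1T\,\mathbb E\sum_{t<T\wedge\tau}\mathsf{kkt}(\theta_t)\le C\Big(\frac1{\eta T}+\frac{\sqrt{\eta\Lambda^3}}\kappa\Big).$$

*For $\eta=(\kappa/T)^{2/3}$, the right side is $\tilde O\big((\kappa^2T)^{-1/3}\big)$.*

Appendix C proves both statements. When the iterates stay in $\Theta$, a uniformly chosen iterate thus has expected residual at most $\epsilon$ after $\tilde O(\kappa^{-2}\epsilon^{-3})$ steps.

For normalization, $\langle G^j,W^j\rangle=0$, so $\|W^j_t\|^2$ is nondecreasing and grows by at most $C\eta^2$ per step. Suppose all parameters lie in normalized layers, and take $\Theta=\{\|W_0^j\|\le\|W^j\|\le2\|W_0^j\|\text{ for all }j\}$. Then $\tau>T$ on the event of Theorem 4 whenever $\eta^2T\le c$. This includes the step size above for large $T$.

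**Corollary 7.** *Suppose Assumption 1 holds and $f$ is definable in an o-minimal structure near $\Theta$. Fix $\alpha\in(1/2,1]$ and $\delta\in(0,1)$, and let $\eta_t=(t+t_0)^{-\alpha}$ with $t_0$ sufficiently large. With probability at least $1-\delta$, either $\tau<\infty$ or all of the following hold: $\hat\sigma^j_t/\sigma(W_t^j)\to1$ for every $j$, the values $f(\theta_t)$ converge, and every limit point of $(\theta_t)$ is Clarke stationary.*

Definability holds, for example, for softplus or sigmoid networks with squared or logistic loss on a finite data set.

### 3.3 Can the Rate Be Improved?

By Lemma 5, exact singular vectors give the rate $O(T^{-1/2})$. The slower rate in Theorem 6 is a property of the algorithm.

**Theorem 8.** *In Example 1, take $W_0=\frac{11}{10}I$, any unit vector $u_0$, and $\Theta=\{\|W-I\|\le1/5\}$. Assumption 1 holds. For every constant step size $\eta\le c$, we have $\tau=\infty$, and for every $T\ge1$,*

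$$\frac1T\sum_{t<T}\mathbb E\,\mathsf{kkt}(W_t)\ge\frac1T\sum_{t<T}\mathbb E\big[f(W_t)-f(W^*)\big]\ge c\Big(\sqrt\eta+\min\Big\{1,\frac1{\eta T}\Big\}\Big)\ge cT^{-1/3}.$$

*If $T\ge\eta^{-2}$, then also $\frac1T\sum_{t<T}\mathbb E\,\varepsilon_t\ge c\sqrt\eta$.*

The proof is in Appendix D, and its idea is simple. If the two singular values differ by $x$, the stored vector needs about $1/x$ steps to turn. In that time, the rank-one update separates them by about $\eta/x$. Hence $x$ cannot stay much below $\sqrt\eta$.

### 3.4 What If the Weight Matrices Commute?

Commutativity is the tractable case in Chen et al. (2018). Here it is the harmful one, because noise that preserves an eigenbasis cannot feed a component that has decayed.

**Proposition 9.** *Let $W=\operatorname{diag}(w)$, and train only $w\in\mathbb R^2$, starting from $(1,1/2)$. Let $h=-w_2+\langle\zeta,w\rangle+\frac\beta2s^2$ with $\|\zeta\|\le\beta$, where $\beta>0$ is a small absolute constant. For every $u_0$ with nonzero first coordinate, all sufficiently small $\eta$, and every realization of the noise, $\sigma(W_t)/\hat\sigma_t\ge6/5$ at $t=\lfloor3/(4\eta)\rfloor$.*

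This accounts for the failure that Tsuzuku et al. (2018) observed in batch normalization layers. In the Fourier basis, the same example is a circular convolution on two pixels. Convolution kernels that are reshaped into dense matrices, as in Miyato et al. (2018), fall under Theorem 4.

## 4 Discussion

We close with the sources of our techniques and the scope of the results.

- Chen et al. (2018) supply the classification of equilibria, the escape through sampling noise, and the use of coordinate ratios to cancel a multiplier. They use diffusion limits for fixed commuting matrices with an eigengap. Our bounds are nonasymptotic, and our matrices depend on the iterates.
- The comparison of two runs in Lemma 3 follows Jin et al. (2017). Noise conditions along unstable directions appear in Pemantle (1990) and Daneshmand et al. (2018). In our setting, the unstable variable receives no noise directly.
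- Oscillations of size $\sqrt\eta$ whose average acts as a matrix multiplier resemble the edge of stability (Damian et al., 2023; Cohen et al., 2025). Proposition 9 is an instance of delayed loss of stability (Neishtadt, 1987).
- We do not cover ReLU activations, momentum, Adam, or noiseless training. Under (c1), $\rho$ may decrease with the width. Theorem 8 concerns regularization with constant steps and unaveraged weights, and it is not a lower bound for other algorithms.

## References

- Chen, Z., Li, X., Yang, L. F., Haupt, J. and Zhao, T. (2018). On landscape of Lagrangian function and stochastic search for constrained nonconvex optimization. arXiv:1806.05151.
- Cohen, J., Damian, A., Talwalkar, A., Kolter, J. Z. and Lee, J. D. (2025). Understanding optimization in deep learning with central flows. *ICLR*.
- Damian, A., Nichani, E. and Lee, J. D. (2023). Self-stabilization: The implicit bias of gradient descent at the edge of stability. *ICLR*.
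- Daneshmand, H., Kohler, J., Lucchi, A. and Hofmann, T. (2018). Escaping saddles with stochastic gradients. *ICML*.
- Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.
- Davis, D., Drusvyatskiy, D., Kakade, S. and Lee, J. D. (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20.
- Farnia, F., Zhang, J. M. and Tse, D. (2019). Generalizable adversarial training via spectral normalization. *ICLR*.
- Hardt, M. and Price, E. (2014). The noisy power method: A meta algorithm with applications. *NeurIPS*.
- Jin, C., Ge, R., Netrapalli, P., Kakade, S. and Jordan, M. I. (2017). How to escape saddle points efficiently. *ICML*.
- Kuczyński, J. and Woźniakowski, H. (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* 13.
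- Lin, T., Jin, C. and Jordan, M. I. (2020). On gradient descent ascent for nonconvex-concave minimax problems. *ICML*.
- Miyato, T., Kataoka, T., Koyama, M. and Yoshida, Y. (2018). Spectral normalization for generative adversarial networks. *ICLR*.
- Neishtadt, A. I. (1987). Persistence of stability loss for dynamical bifurcations I. *Differential Equations* 23.
- Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18.
- Tsuzuku, Y., Sato, I. and Sugiyama, M. (2018). Lipschitz-margin training: Scalable certification of perturbation invariance for deep neural networks. *NeurIPS*.
- Yoshida, Y. and Miyato, T. (2017). Spectral norm regularization for improving the generalizability of deep learning. arXiv:1705.10941.

## A Proof of Proposition 1

Compare $f(\theta')$ with $\langle P,\theta'\rangle+\sum_j\lambda_j\sigma(W'^j)$, where $P$ and $\lambda_j$ are frozen at $\theta$. The Lipschitz constant of their difference tends to zero on shrinking neighborhoods of $\theta$, so they have the same Clarke subdifferential there. The second function is a sum of convex or concave functions of disjoint blocks. Therefore

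$$\partial f(\theta)=P+\sum_j\lambda_j[\partial\sigma(W^j)]_j,\qquad\partial\sigma(W)=\{Z:\|Z\|_*\le1,\ \langle Z,W\rangle=\sigma(W)\}.\tag{6}$$

This proves the first claim.

At a stable equilibrium, $\hat\sigma^j=\sigma(W^j)$ and $Z^j\in\partial\sigma(W^j)$. Thus $0\in\partial f(\theta)$, and $P^j=-\lambda_jZ^j$ has rank at most one.

Finally, if the top singular value of $W^j$ is simple, then $\partial\sigma(W^j)$ consists of one rank-one matrix. Stationarity again forces $\operatorname{rank}P^j\le1$. ∎

## B Proofs for the Accuracy of the Estimates

### B.1 Proof of Lemma 2

We have $u_{t+1}=M_tu_t/\|M_tu_t\|$ and $\|M_t^2u_t\|\ge u_t^\top M_t^2u_t=\|M_tu_t\|^2$. Hence

$$\|M_tu_{t+1}\|\ge\|M_tu_t\|\ge e^{-2}\underline\sigma^2.$$

By (5), $\|M_{t+1}-M_t\|\le C\eta$. Replacing $M_t$ by $M_{t+1}$ therefore changes the logarithms of the numerator and denominator of the deficit by at most $C\eta$. ∎

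### B.2 Proof of Lemma 3

Shift time so that $t=0$. Since $\Lambda\le\gamma L\le2\Lambda$, we have

$$\mu:=\eta L^2\Lambda\le4\kappa^2/C_1^2,\tag{7}$$

which is as small as needed. The constants below do not depend on $C_1$.

Fix $(\theta_0,u_0)$ and $\zeta_1,\zeta_2,\dots$. Let $\mathcal S$ be the set of values of $\zeta_0$ for which $E$ occurs. By Fubini's theorem, it suffices to bound $\mathbb P(\mathcal S)$, and we may assume that $\mathcal S$ is nonempty. Take $\zeta,\zeta'\in\mathcal S$, and mark the second run by primes. Then $u_1=u_1'$. Put

$$D=\theta_1-\theta_1'=-\eta_0\big(G(\zeta)-G(\zeta')\big),\qquad\text{where }G(\zeta):=G(\theta_0,u_0;\zeta).$$

**Step 1: Removing the normalization.** In each layer, define

$$A_s=M_s/\sigma(W_0)^2,\qquad y_1=u_1,\qquad y_{s+1}=A_sy_s.$$

Then $u_s=y_s/\|y_s\|$, $\sigma(A_0)=1$, and $\|A_s-A_0\|\le C\eta L$ for $s\le L$. Moreover,

$$\|y_{s+1}\|/\|y_s\|=\exp\big(-\gamma_s+O(\eta L)\big).\tag{8}$$

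In layer $j$, the lower bound on $\gamma_s^j$ gives

$$\|y_s\|,\ \|y_s'\|\le Ce^{-\gamma s}\qquad(1\le s\le L+1).\tag{9}$$

**Step 2: Bounding the feedback.** Let $q_s=\|\theta_s-\theta_s'\|$, and let $r_s$ be the maximum over layers of $\|y_s-y'_s\|/\|y_s\|$. Then $q_1=\|D\|$, $r_1=0$, and $\|u_s-u_s'\|\le2r_s$ in each layer. We have

$$y_{s+1}-y_{s+1}'=(A_s-A_s')y_s+A_s'(y_s-y_s').\tag{10}$$

Put $\omega=e^{\gamma+2/L}$. By (5), (8), (10) and $\Gamma_s\le\gamma+1/L$,

$$r_{s+1}\le\omega r_s+Cq_s,\qquad q_{s+1}\le q_s+C\eta(q_s+r_s).$$

Let $\bar r$ and $\bar q$ be the maxima of $\omega^{-s}r_s$ and $\omega^{-s}q_s$ over $1\le s\le L$. The recursions give

$$\bar r\le CL\bar q,\qquad\bar q\le\|D\|+C\eta L(\bar q+\bar r).$$

By (7), $\bar q\le2\|D\|$. Since $\omega^s\le e^2e^{\gamma s}$, we obtain, for $1\le s\le L$,

$$r_s\le CLe^{\gamma s}\|D\|,\qquad\|\theta_s-\theta_s'-D\|\le C\eta\sum_{k=1}^{s-1}(q_k+r_k)\le C\eta L^2e^{\gamma s}\|D\|.\tag{11}$$

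**Step 3: The top component.** From now on, work in layer $j$. Fix a unit vector $a$, depending only on $W_0$, with $A_0a=a$. Multiplying (10) by $a^\top$ and telescoping gives

$$a^\top(y_{L+1}-y'_{L+1})=\sum_{s=1}^La^\top(A_s-A_s')y_s+\sum_{s=1}^La^\top(A_s'-A_0)(y_s-y_s').$$

By (9), the left side is $O(e^{-\Lambda})$. By (9) and (11), $\|y_s-y'_s\|\le CL\|D\|$, so the last sum is $O(\eta L^3\|D\|)$.

For the first sum, put $B=(D^jW_0^\top+W_0D^{j\top})/\sigma(W_0)^2$ and write

$$M_s-M_s'=(W_s-W_s')W_s^\top+W_s'(W_s-W_s')^\top.$$

Both $W_s$ and $W'_s$ lie within $C\eta L$ of $W_0$. Thus (11) gives $\|A_s-A_s'-B\|\le C\eta L^2e^{\gamma s}\|D\|$. The exponential factor is cancelled by (9), and we conclude that

$$\Big|a^\top B\sum_{s=1}^Ly_s\Big|\le Ce^{-\Lambda}+C\eta L^3\|D\|.\tag{12}$$

**Step 4: A test matrix independent of the noise.** Unrolling the recursion for $y_s$ gives $\|y_s-A_0^{s-1}u_1\|\le C\eta L^2$ for $s\le L+1$. Since $e^{-\Lambda}\le\eta$, it follows that

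$$|a^\top u_1|=|a^\top A_0^Lu_1|\le C\eta L^2.$$

Define

$$b=(I-aa^\top)\sum_{k=0}^{L-1}A_0^ku_1.$$

Then $b\perp a$ and $\|b-\sum_{s=1}^Ly_s\|\le C\eta L^3$. Hence (12) remains true with $b$ in place of the sum.

We next bound $\|b\|$ from below. Jensen's inequality gives

$$u_1^\top A_0u_1=\frac{u_0^\top A_0^3u_0}{u_0^\top A_0^2u_0}\ge\|A_0u_0\|\ge e^{-\gamma-1/L}.$$

A second application gives $u_1^\top A_0^ku_1\ge e^{-1}e^{-\gamma k}$ for $k<L$. Therefore

$$\|b\|\ge\frac{1-e^{-\Lambda}}{e\gamma}-L|a^\top u_1|\ge\frac{1-e^{-1}}{e\gamma}-\frac{C\mu}\gamma\ge\frac c\gamma.$$

Let $\tilde N=(ab^\top+ba^\top)W_0/\sigma(W_0)^2$. This matrix has rank at most two and satisfies

$$\langle\tilde N,D^j\rangle=a^\top Bb,\qquad\langle\tilde N,W_0\rangle=2a^\top A_0b=0.$$

Its two summands are orthogonal, so $\|\tilde N\|\ge\|b\|/\sigma(W_0)\ge c/\gamma$. The matrix $N=\tilde N/\|\tilde N\|$ depends only on $(\theta_0,u_0)$ and $L$.

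Put $X(\zeta)=\langle N,G^j(\zeta)\rangle$. Divide (12) by $\eta_0\|\tilde N\|$, and use $e^{-\Lambda}\le\rho\eta^2$ and $\gamma L\le2\Lambda$. This yields

$$|X(\zeta)-X(\zeta')|\le C\rho\eta+C\mu\|G(\zeta)-G(\zeta')\|\qquad\text{for all }\zeta,\zeta'\in\mathcal S.\tag{13}$$

**Step 5: The probability of $\mathcal S$.** Under (c1), the right side of (13) is at most $\rho$, by (5) and (7). Since $X$ is bounded, independent samples $\zeta,\zeta'$ satisfy

$$\rho^2\le\operatorname{Var}X=\tfrac12\mathbb E\big(X(\zeta)-X(\zeta')\big)^2\le\tfrac12\rho^2+C\,\mathbb P(\mathcal S^c).$$

Thus $\mathbb P(\mathcal S^c)\ge c_0\rho^2$.

Under (c2), also fix all of $\zeta_0$ except its uniform term. For two values of that term on a line parallel to $[N]_j$, the left side of (13) equals $\|G(\zeta)-G(\zeta')\|$. Each such line therefore meets $\mathcal S$ in a set of diameter at most $C\rho\eta$. For a ball of radius $r$ in $\mathbb R^d$, the ratio of its central section to its volume is at most $\sqrt d/r$. Hence $\mathbb P(\mathcal S)\le C\eta\le1/2$. ∎

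### B.3 Proof of Theorem 4

Put $n=\lceil\Lambda/(c_0\kappa^2)\rceil$. At a time $t$ with $\Gamma_t\in[g,1]$, let $L=\lceil\Lambda/\Gamma_t\rceil$, and call $[t,t+nL]$ an *epoch*. For large $C_1$, (7) gives $C_0\eta nL\le1/(2L)$. By Lemma 2 and induction, at all times $s<\tau$ in the epoch,

$$\Gamma_s\le\Gamma_t+\frac1{2L}\le\frac32\Gamma_t.\tag{14}$$

In particular, these states lie in $\mathcal R$.

Suppose the epoch ends by time $T$ and before $\tau$, and that $\Gamma_{t+nL}>\Gamma_t-1/(2L)$. By Lemma 2, the layer attaining $\Gamma_{t+nL}$ has deficit at least $\Gamma_t-1/L$ throughout the epoch. For this layer, the event of Lemma 3 at level $\Gamma_t$ then occurs in $n$ consecutive windows. Given $\mathcal F_t$, the probability that this happens for some layer is at most

$$J(1-c_0\kappa^2)^n\le Je^{-\Lambda}\le\delta/T.$$

A union bound over $t<T$ shows that, with probability at least $1-\delta$, every completed epoch satisfies

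$$\Gamma_{t+nL}\le\Gamma_t-\frac1{2L}\le\Big(1-\frac1{4\Lambda}\Big)\Gamma_t.\tag{15}$$

Work on this event and define checkpoints, starting at time $0$. From a checkpoint with $\Gamma\ge g$, advance by one epoch. From a checkpoint with $\Gamma<g$, advance by one step, after which $\Gamma\le g+C_0\eta\le\frac32g$.

By (15), every checkpoint has $\Gamma\le\max\{\Gamma_0,\frac32g\}\le1$. With (14), this proves the first claim. After the first checkpoint with $\Gamma<g$, the same argument gives $\Gamma_t\le3g$.

Before that checkpoint, the values at the checkpoints are at least $g$ and decay geometrically by (15). The total length of the corresponding epochs is at most

$$\frac{2n\Lambda}g\sum_{i\ge0}\Big(1-\frac1{4\Lambda}\Big)^i\le\frac{16\Lambda^3}{c_0\kappa^2g}=\frac{16}{c_0C_1^2}\cdot\frac g\eta\le\frac g\eta.$$

Finally, (4) gives $\sigma(W)/\hat\sigma\le e^{3g/2}\le1+2g$. ∎

## C Proofs for the Convergence Rate

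### C.1 Proof of Lemma 5

Write $G_s=G(\theta_s,u_s;\zeta_s)$. Freeze the process at $\nu$: for $s\ge\nu$, set $\theta_s=\theta_\nu$, $G_s=0$, $Z_s=Z_{\nu-1}$ and $\varepsilon_s=1$. Let $\bar G_s=\mathbb E[G_s\mid\mathcal F_s]$. Since $\eta\le c$, all points used below lie in the domain of (b).

Fix $t$, work on $\{t<\nu\}$, and write the index $k$ for time $t+k$. Freeze $P$ and $\lambda_j$ at $\theta_t$, with $\lambda_0=0$ for the unnormalized block. Put

$$\Delta_k=\theta_k-\theta_0,\qquad H_k=P+\sum_j\lambda_j[Z_k^j]_j,\qquad R_k^j=\sigma(W_0^j)-\langle Z_k^j,W_0^j\rangle\ge0.$$

We use three facts:

- **(F1)** $\|\bar G_k-H_k\|\le C(\|\Delta_k\|+\varepsilon_k)$.
- **(F2)** $0\le\sigma(W_k^j)-\langle Z_k^j,W_k^j\rangle\le C\varepsilon_k$.
- **(F3)** $\langle Z_{k+1}^j-Z_k^j,W_{k+1}^j\rangle\ge0$.

Before freezing, (F1) follows from (b), and (F2) from $\langle Z_k,W_k\rangle=\hat\sigma_k$. Fact (F3) holds because each half of (2) maximizes $u^\top Wv$ over one of the two vectors. After freezing, all three follow from the definitions and boundedness. They also hold for exact top singular vectors.

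**Step 1: Averaging.** Let $S\in(0,1]$ be chosen later. Until then, no constant depends on $S$. With $q=S/(S+\eta)$, define

$$\mathbb A[X]=\sum_{k\ge0}(1-q)q^k\,\mathbb E[X_k\mid\mathcal F_t].$$

For bounded sequences, summation by parts gives

$$\mathbb A[X_{k+1}-X_k]=\frac\eta S\,\mathbb A[X_k-X_0].\tag{16}$$

Put $V^j=\mathbb A\|\Delta^j\|^2$, $V=\sum_jV^j$ and $\mathcal E=\mathbb A\varepsilon+\varepsilon_0+\eta$. Applying (16) to $\Delta_k$ and to $\|\Delta_k^j\|^2$ yields

$$\mathbb A\bar G=-\frac{\mathbb A\Delta}S,\qquad\mathbb A\langle\bar G^j,\Delta^j\rangle=-\frac{V^j}{2S}+O(\eta).\tag{17}$$

Define $\psi_k^j=\langle P^j,\Delta_k^j\rangle+\lambda_j\big(\sigma(W_k^j)-\sigma(W_0^j)\big)$. Smoothness of $h$ gives

$$f(\theta_k)-f(\theta_0)\le\sum_j\psi_k^j+C\|\Delta_k\|^2.\tag{18}$$

By (F2), $\psi_k^j=\langle H_k^j,\Delta_k^j\rangle-\lambda_jR_k^j+O(\varepsilon_k)$. Since $\varepsilon_k$ is bounded, (F1) and (17) give

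$$\mathbb A\psi^j=-\frac{V^j}{2S}-\lambda_j\mathbb AR^j+O(V+\mathcal E).\tag{19}$$

**Step 2: Negative multipliers.** Suppose $\lambda_j<0$, and let $X_k=\langle H_k^j,W_k^j\rangle$. By (F2) and (F3), respectively,

$$\psi_k^j\le X_k-X_0+C\varepsilon_0,\qquad X_{k+1}-X_k\le-\eta\langle H_k^j,G_k^j\rangle.$$

Using (16), (F1) and $2\langle H,\bar G\rangle\ge\|\bar G\|^2-\|\bar G-H\|^2$, we get

$$\mathbb A\psi^j\le-\frac S2\,\mathbb A\|\bar G^j\|^2+C(V+\mathcal E).$$

Young's inequality in (17) gives $S\,\mathbb A\|\bar G^j\|^2\ge V^j/(4S)-C\eta$. Hence

$$\mathbb A\psi^j\le-\frac{V^j}{8S}+C(V+\mathcal E).$$

Substituting this in (19) gives $|\lambda_j|\,\mathbb AR^j\le3V^j/(8S)+C(V+\mathcal E)$. Together, the last two bounds imply

$$\mathbb A\psi^j\le-\frac{V^j}{16S}-\frac16|\lambda_j|\,\mathbb AR^j+C(V+\mathcal E).\tag{20}$$

For $\lambda_j\ge0$, (20) follows directly from (19).

**Step 3: The certificate.** Sum (20) over the blocks and use (18). Fix $S$ to be a small enough constant that the term $CV$ is absorbed. Then

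$$V+\frac16\sum_j|\lambda_j|\,\mathbb AR^j\le\mathbb A[f(\theta_0)-f(\theta_k)]+C\mathcal E.$$

The matrices $\mathbb AZ^j$ have nuclear norm at most one, so they are feasible in the definition of $\mathsf{kkt}$. By (F1) and (17), $\|\mathbb AH\|^2\le C(V+\mathcal E)$. Returning to the original time index, we obtain

$$\mathsf{kkt}(\theta_t)\le\|\mathbb AH\|^2+\sum_j|\lambda_j|\,\mathbb AR^j\le C\,\mathbb A[f(\theta_t)-f(\theta_{t+k})]+C'\mathcal E.$$

For each $k$, the frozen process satisfies, on every path,

$$\sum_{t<\nu}\big(f(\theta_t)-f(\theta_{t+k})\big)\le2Kk,\qquad\sum_{t<\nu}\varepsilon_{t+k}\le\sum_{t<\nu}\varepsilon_t+k.$$

The weights $(1-q)q^k$ have mean $S/\eta$. Summing over $t<\nu$ and taking expectations proves the lemma. ∎

### C.2 Proof of Theorem 6

Let $\nu$ be the minimum of $T$, $\tau$, and the first time at which a bound on $\Gamma_t$ in Theorem 4 fails. Before $\nu$, the states lie in $\mathcal R$. By (4), $\varepsilon_t\le\overline\sigma\Gamma_t/2$, so

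$$\sum_{t<\nu}\varepsilon_t\le C(1+g/\eta+gT).$$

Since $\eta\le g\le1/3$, Lemma 5 bounds the expected sum of residuals before $\nu$ by $C(1/\eta+gT)$.

The event $\nu<T\wedge\tau$ has probability at most $1/T$, and $\mathsf{kkt}\le C$ on $\Theta$. The remaining terms therefore contribute at most $C$. ∎

### C.3 Proof of Corollary 7

Put $T_k=2^kt_0$. Apply Theorem 4 successively on the blocks $T_k\le t+t_0\le2T_k$, with $\eta=T_k^{-\alpha}$ and failure probability $\delta2^{-k-1}$. The corresponding thresholds satisfy $g_k=\tilde O(T_k^{-\alpha/2})$.

For large $t_0$, we have $g_k\le1/3$ and $g_kT_k^\alpha\le T_k$ for all $k$. Each block then ends with $\Gamma\le3g_k\le1$, which is the initial condition required by the next block. Thus, with probability at least $1-\delta$, either $\tau<\infty$, or all states lie in $\mathcal R$ and $\Gamma_t\to0$.

We use the following result of Davis et al. (2020, Theorem 3.2 and Section 5). Let $f$ be locally Lipschitz, definable and bounded below, and let $\theta_{t+1}=\theta_t-\eta_t(y_t+\xi_t)$. Suppose that:

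- $\theta_t$ and $y_t$ are bounded;
- $\sum\eta_t=\infty$, $\sum\eta_t^2<\infty$, and $\sum\eta_t\xi_t$ converges;
- $\operatorname{dist}(y_{t_i},\partial f(\bar\theta))\to0$ whenever a subsequence $\theta_{t_i}$ converges to $\bar\theta$.

Then $f(\theta_t)$ converges, and all limit points are Clarke stationary.

Extend our $f$ to $\mathbb R^d$ using a semialgebraic Lipschitz cutoff that equals one near $\Theta$. Take $y_t=\bar G_t$ and $\xi_t=G_t-\bar G_t$. The martingale $\sum\eta_t\xi_t$, stopped on leaving $\mathcal R$, is bounded in $L^2$ and so converges almost surely.

If $\theta_{t_i}\to\bar\theta$, then $\Gamma_t\to0$ and (4) place every limit point of $Z_{t_i}^j$ in $\partial\sigma(\bar W^j)$. By (6), the last condition holds. ∎

## D Proofs for the Lower Bounds

### D.1 Proof of Theorem 8

The update is

$$W_{t+1}-I=(1-\eta)(W_t-I)-\eta(\zeta_t+\beta\hat\sigma_tZ_t).\tag{21}$$

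On $\Theta$, the last bracket has norm at most $0.11$, so $\Theta$ is invariant. Both singular values lie in $[4/5,6/5]$, which gives $\Gamma_t\le2\log(3/2)<1$. Conditions (b) and (c2) are immediate.

**Step 1: The residual dominates the suboptimality.** Here $\lambda_1=\beta\sigma(W)>0$. For $\|Z\|_*\le1$, convexity gives

$$f(W^*)\ge f(W)+\langle P+\lambda_1Z,W^*-W\rangle+\tfrac12\|W^*-W\|^2-\lambda_1\big(\sigma(W)-\langle Z,W\rangle\big).$$

Completing the square shows that $f(W)-f(W^*)\le\mathsf{kkt}(W)$.

**Step 2: Splitting the singular values.** Write $W=W^++W^-$, where $W^-$ is the traceless symmetric part. The singular values of a $2\times2$ matrix are $\big|\|W^+\|\pm\|W^-\|\big|/\sqrt2$. In particular, $\|Z_t^-\|^2=1/2$. With $x_t=\|W_t^-\|$,

$$f(W_t)-f(W^*)\ge f(W_t)-f(W_t^+)\ge cx_t.\tag{22}$$

Also $\|M_t-\sigma(W_t)^2I\|\le Cx_t$, so $\|u_{t+1}-u_t\|\le Cx_t$.

**Step 3: Every window contributes a constant.** Fix $t$, and put

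$$m=\lceil\eta^{-1/2}\rceil,\qquad X=\sum_{s=t}^{t+m}x_s,\qquad z_s=\mathbb E\langle Z_t^-,W_s^-\rangle.$$

For $t\le s\le t+m$, Step 2 and $\|W_s-W_t\|\le C\eta m$ give $\|Z_s-Z_t\|\le C(X+\eta m)$. The noise has mean zero, $Z_t$ is $\mathcal F_t$-measurable, and $\hat\sigma_s\ge4/5$. Thus (21) gives

$$z_s-z_{s+1}\ge\eta\Big(\frac{2\beta}5-C\,\mathbb EX-C\eta m\Big)\qquad(t\le s<t+m).$$

For small $\eta$, there are two possibilities. Either $\mathbb EX\ge c$, or $z_s$ decreases by at least $\eta\beta/5$ at every step. In the second case, pairing times symmetrically in the window gives

$$\mathbb EX\ge\sum_{s=t}^{t+m}|z_s|\ge\frac{\eta\beta}5\sum_{0\le i<m/2}(m-2i)\ge\frac{\beta\eta m^2}{20}\ge c.$$

Summing over disjoint windows and using (22), the average expected suboptimality is at least $c\sqrt\eta$ whenever $T>m$.

**Step 4: The initial transient.** We have $\|W_0-W^*\|\ge1/10$, and each step has length at most $C\eta$. By strong convexity, the suboptimality is at least $c$ for all $t\le c/\eta$. Its average is therefore at least $c\min\{1,1/(\eta T)\}$. This also covers the case $T\le m$.

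The bound $cT^{-1/3}$ follows by considering $\eta\ge T^{-2/3}$ and $\eta<T^{-2/3}$ separately.

Finally, for $T\ge\eta^{-2}$, Lemma 5 with $\nu=T$ gives

$$c\sqrt\eta\le C\Big(2\eta+\frac1T\sum_{t<T}\mathbb E\,\varepsilon_t\Big),$$

which proves the last claim for small $\eta$. ∎

### D.2 Proof of Proposition 9

While $\sigma(W_s)\le2$, each increment of $w$ differs from $(0,\eta)$ by at most $3\beta\eta$. By induction,

$$\|w(s)-(1,\tfrac12+\eta s)\|\le3\beta\qquad\text{for }s\le t=\lfloor3/(4\eta)\rfloor.$$

The normalization in (2) cancels in the ratio of the two coordinates of $u$, so

$$\Big|\frac{u_{t,2}}{u_{t,1}}\Big|=\Big|\frac{u_{0,2}}{u_{0,1}}\Big|\prod_{s<t}\frac{w_2(s)^2}{w_1(s)^2}=\Big|\frac{u_{0,2}}{u_{0,1}}\Big|\exp\Big\{\frac2\eta\Big(\int_{1/2}^{5/4}\log x\,dx+O(\beta+\eta)\Big)\Big\}.$$

The integral is less than $-0.12$. For small $\beta$, the ratio therefore tends to zero as $\eta\to0$, uniformly in the noise.

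Hence $\hat\sigma_t\le1+3\beta+o(1)$, whereas $\sigma(W_t)\ge\frac54-3\beta-\eta$. Their ratio exceeds $6/5$ for small $\beta$ and $\eta$. ∎
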